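# The Gradient Complexity of Factored Low-rank Matrix Recovery from Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many component gradients are needed to recover a rank-$r$ matrix with condition number $\kappa$ by moving its two factors along linear combinations of their gradients. The variance-reduced method of Zhang, Wang and Gu uses $O((n+\kappa^2)\log(1/\epsilon))$ gradients for a sum of $n$ components. We prove that, under restricted isometry and for $\epsilon\le\kappa^{-2}$, the optimal number is

$$\Theta\big(\min\{r,\ \sqrt\kappa\log(1/\epsilon)\}+\log(1/\epsilon)\big).$$

The lower bound also covers Adam, Shampoo and Muon without weight decay. For Gaussian measurements we prove an exponential separation. Every method whose coefficients are chosen before seeing the data needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradients in high dimension, already at polylogarithmic rank. A method with a single data-dependent normalization needs only $O(\log\kappa+\log(1/\epsilon))$. It uses the sampling noise as a sketch of the factors, and the gradient of the balancing regularizer to invert their Gram matrix.

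## 1 Introduction

We consider the recovery of a rank-$r$ matrix $X^*\in\mathbb R^{d\times d}$ from $N=nb$ noiseless linear measurements, divided into $n$ blocks $\mathcal A_i:\mathbb R^{d\times d}\to\mathbb R^b$. Zhang, Wang and Gu (2017) write $X=UV^\top$ with $U,V\in\mathbb R^{d\times r}$ and minimize the average of

$$f_i=\ell_i+R,\qquad \ell_i=\frac1{2b}\|\mathcal A_i(UV^\top-X^*)\|_2^2,\qquad R=\frac18\|U^\top U-V^\top V\|_F^2. \tag{1.1}$$

From a warm start, their stochastic variance-reduced gradient method (SVRG) reduces the error by a factor $\epsilon$ with $O((n+\kappa^2)L)$ component gradients, where $L=\log(1/\epsilon)$.

Their update adds a linear combination of the gradients $\nabla f_i$ and $\nabla\ell_i$ to each factor. We ask how far the bound can be improved by any choice of these combinations. Convex theory suggests $\sqrt\kappa L$, because the nonzero eigenvalues of the Hessian at the solution have ratio of order $\kappa$. Convex lower bounds do not apply, however, and the gradient of (1.1) is cubic. We show that this changes the answer.

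First, we determine the worst-case complexity up to absolute constants. It is $\sqrt\kappa L$ when $r\ge\sqrt\kappa L$, and $r+L$ otherwise. Thus ill-conditioning costs at most an additive $O(r)$ gradients, and this cost cannot be avoided.

Second, for Gaussian measurements we show that $\sqrt\kappa L$ is optimal among methods with predetermined coefficients, even when $r$ is polylogarithmic. This covers every predetermined step size schedule, momentum rule and variance reduction scheme, with arbitrary reuse of the blocks.

Third, on the same Gaussian instances, one gradient normalization lowers the complexity to $O(\log\kappa+L)$. The construction uses two ingredients already present in the SVRG update: differences between component gradients, and the difference between $\nabla f_i$ and $\nabla\ell_i$.

Section 2 discusses earlier work. Section 3 defines the classes of methods and gives the fast algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Technical lemmas are proved in the appendix.

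**Notation.** We scale $X^*$ so that its nonzero singular values $\sigma_1,\dots,\sigma_r$ lie in $[1,\kappa]$, where $\kappa\ge64$ is known. Its singular vectors are $u_j,v_j$. We write $Z=(U,V)$, $X^t=U^tV^{t\top}$, $E^t=X^t-X^*$ and $\mathcal H_i=\mathcal A_i^*\mathcal A_i/b$. The orthogonal projection onto the column space of $V$ is $P_V$, and $P_V^\perp=I-P_V$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

Tu et al. (2016) proved that factored gradient descent takes $O(\kappa L)$ iterations. Accelerated rates are known in related settings (Li and Lin, 2020; Xu et al., 2024), and we claim no novelty for the upper bound $O(\sqrt\kappa L)$. Scaled gradient descent (Tong, Ma and Chi, 2021; Li and Huang, 2026) removes $\kappa$ by multiplying gradients on the right by inverse Gram matrices. Tanner and Wei (2016) proposed an alternating version. Our fast methods simulate that iteration, and one uses a variant of the inversion method of Schulz (1933). What is new is that scalar combinations of gradients suffice. This gives the regularizer a computational role, although it is not needed for convergence (Ma, Li and Chi, 2021).

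The lower bounds that we know for gradient methods on factored problems concern particular algorithms. Examples are over-parameterized gradient descent (Xiong, Ding and Du, 2024) and sign descent (Ma, Huang, Chi and Chen, 2026). The latter paper also proves rates independent of $\kappa$ for Muon on matrix factorization, from an initialization different from ours. Morwani et al. (2026) study the limits of stochastic momentum methods for linear regression. General finite-sum lower bounds (Woodworth and Srebro, 2016) use functions that are not of the form (1.1).

Our worst-case instance adapts the tridiagonal chain of Nesterov (2004) and the zero-respecting viewpoint of Carmon et al. (2020). The chain lies in the factors, and it must survive the cubic terms. Methods with predetermined coefficients were studied by Arjevani and Shamir (2016). Our Gaussian bound uses Gaussian conditioning (Bayati and Montanari, 2011) and the potential-theoretic approach to matrix iterations (Driscoll, Toh and Trefethen, 1998). The closest use of that approach is by Kelner et al. (2022), who treat spectra made of wide bands. Here the bands are thin and are created by sampling.

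| Method or class | Measurements | Component gradients |
|---|---|---|
| Gradient descent (Tu et al., 2016) | RIP | $O(n\kappa L)$ |
| SVRG (Zhang, Wang and Gu, 2017) | RIP | $O((n+\kappa^2)L)$ |
| Scaled gradient descent, not a span method | RIP | $O(nL)$ |
| All span methods (Theorem 4.2) | RIP | $\Theta(\min\{r,\sqrt\kappa L\}+L)$ |
| Prescheduled methods (Theorem 4.4) | Gaussian | $\Theta(\sqrt\kappa L)$ |
| Algorithm 1 (Theorem 4.6) | Gaussian | $O(\log\kappa+L)$ |

Table 1: Complexity from a warm start. The conditions for the last three rows are in Section 4.

## 3 Span Methods and the Proposed Algorithm

A *call* at $(i,Z)$ returns $\nabla\ell_i(Z)$ and $\nabla f_i(Z)$, and hence $\nabla R(Z)$. A full gradient costs $n$ calls. With $E=UV^\top-X^*$ and $D=U^\top U-V^\top V$,

$$\nabla_U\ell_i=\mathcal H_i(E)V,\quad \nabla_V\ell_i=\mathcal H_i(E)^\top U,\quad \nabla_UR=\tfrac12UD,\quad \nabla_VR=-\tfrac12VD. \tag{3.1}$$

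A method makes calls at $Z^0,\dots,Z^{T-1}$ and outputs $Z^T$. Let $\mathcal S_U$ and $\mathcal S_V$ be the linear spans of the $U$-gradients and $V$-gradients received so far.

**Definition 3.1.**

- A *span method* always chooses $U^t\in U^0+\mathcal S_U$ and $V^t\in V^0+\mathcal S_V$. The two factors may use different coefficients.
- A span method is *prescheduled* if its indices and coefficients do not depend on the sensing matrices or on $Z^0$. They may be random and may depend on $X^*$.
- A method is *support-respecting* if $U^t-U^0$ vanishes on every row and column on which all earlier $U$-gradients vanish, and likewise for $V$.

SVRG is prescheduled, and every span method is support-respecting. Sign descent, Adam, Shampoo and Muon, without weight decay, are also support-respecting.

Our algorithm rests on an exact identity. By (3.1),

$$\mathsf M_U(U,Q):=2\nabla_UR(U,V^0)-\nabla_UR(U,V^0+Q)-\nabla_UR(U,V^0-Q)=UQ^\top Q. \tag{3.2}$$

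Exchanging the factors defines $\mathsf M_V(V,P)=VP^\top P$. If $U\in U^0+\mathcal S_U$ and $Q\in\mathcal S_V$, three permitted calls therefore put $UQ^\top Q$ into $\mathcal S_U$.

**Algorithm 1** Gradient descent preconditioned through the regularizer

1. **Input:** $Z^0$, $\kappa$, and iteration counts $K,m$.
2. Set $G=\nabla_U\ell_1(Z^0)-\nabla_U\ell_2(Z^0)$ and $P=G/(\sqrt{2\kappa}\,\|G\|_2)$.
3. Set $Q=\mathsf M_V(V^0,P)$.
4. Repeat $K$ times: $P\leftarrow\mathsf M_U(U^0,Q)$, then $Q\leftarrow\frac43Q-\frac13\mathsf M_V(V^0,P)$.
5. Set $P=\mathsf M_U(U^0,Q)$ and $(U,V)=Z^0$.
6. Repeat $m$ times:
   - $U\leftarrow U-\mathsf M_U(U^0+\nabla_U\ell_1(U,V),Q)+\mathsf M_U(U^0,Q)$;
   - $V\leftarrow V-\mathsf M_V(V^0+\nabla_V\ell_1(U,V),P)+\mathsf M_V(V^0,P)$.
7. **Output:** $(U,V)$.

This is a span method. It makes $O(K+m)$ calls and stores $O(1)$ factor-sized matrices. The only data-dependent quantity in its coefficients is $\|G\|_2$.

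## 4 Main Theory

A block has the $4r$-restricted isometry property (RIP) with parameter $\delta$ if $|\langle E,\mathcal H_iE\rangle-\|E\|_F^2|\le\delta\|E\|_F^2$ whenever $\operatorname{rank}E\le4r$.

**Definition 4.1.** A start $Z^0$ is *admissible* if $U^{0\top}U^0=V^{0\top}V^0=:\Gamma$ and $0<\|E^0\|_F\le0.01$. An instance is *admissible* if its start is admissible and every block has the $4r$-RIP with parameter $1/16$. A method *reaches accuracy $\epsilon$* if $\|E^T\|_F\le\epsilon\|E^0\|_F$.

The initialization used by Zhang, Wang and Gu returns balanced factors of this kind. The eigenvalues of $\Gamma$ are the nonzero singular values of $X^0$, so they lie in $[0.99,1.01\kappa]$.

**Theorem 4.2.** Let $\epsilon\le\kappa^{-2}$, $d\ge r+L$ and $n\ge1$.

(a) There is an admissible instance with $b=O(rd)$ on which every support-respecting method needs at least

$$\max\Big\{\min\Big\{\frac r3,\frac{\sqrt\kappa L}{48}\Big\},\ \frac L{12}\Big\}$$

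calls to reach accuracy $\epsilon$. This holds even if the method knows the instance.

(b) There is a prescheduled method that reaches accuracy $\epsilon$ on every admissible instance with $O(\sqrt\kappa L)$ calls. There is also a span method that does so with $O(r+L)$ calls.

**Remark 4.3.** Part (a) and the better of the two methods in (b) match up to a constant. The instance in (a) satisfies the hypotheses of Theorem 4.5 of Zhang, Wang and Gu. Those hypotheses allow the blocks any RIP parameter below one, provided the full operator has parameter below $1/16$. In that generality, part (b) can be run on the full loss. The second method then costs $O(r+nL)$ calls, since only $O(L)$ of its gradients involve the data.

We next take sensing matrices with independent $N(0,1)$ entries, and assume $r\le d/4$. Fix orthonormal $w_1,\dots,w_r$ orthogonal to all the $u_j$, and set

$$X^0(\tau)=\sum_{j=1}^r\Big(\sigma_ju_j+\frac{\tau}{\sqrt r}w_j\Big)v_j^\top. \tag{4.1}$$

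Normalizing the vectors in parentheses gives a singular value decomposition. Let $Z^0(\tau)$ be the corresponding balanced factors. They are smooth in $\tau$ and admissible for $0<\tau\le0.01$.

**Theorem 4.4.** Let $h\le c/(\log\kappa\cdot\log(2b))$, and suppose every interval $[\lambda,e^h\lambda]\subset[1,\kappa]$ contains a singular value of $X^*$. For any $n,b$ and any prescheduled method with $T\le d/16$ calls started at $Z^0(\tau)$,

$$\lim_{\tau\to0}\frac{\|E^T\|_F}{\|E^0\|_F}\ \ge\ \frac c{\sqrt{rb}}\exp\Big(-\frac{CT}{\sqrt\kappa}\Big)$$

with probability at least $1-Ce^{-cd}$.

**Remark 4.5.** Geometrically spaced singular values satisfy the hypothesis with $r=O(\log^2\kappa\log(2b))$. A prescheduled method that guarantees accuracy $\epsilon\le c/(rb)$ throughout some neighborhood of the solution therefore needs $\Omega(\min\{d,\sqrt\kappa L\})$ calls. Theorem 4.2(b) matches this when $b\ge Crd$ and $d\ge\sqrt\kappa L$.

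**Theorem 4.6.** Suppose the measurements are Gaussian, $r\le d/4$, $n\ge2$ and $b\ge Crd$. Let $Z^0$ be admissible and independent of the first two blocks. With probability at least $1-Ce^{-cd}$, Algorithm 1 with $K=\lceil\log_{4/3}(4800\kappa^2)\rceil$ reaches accuracy $2^{-m}$ for every $m$. Hence $O(\log\kappa+\log(1/\epsilon))$ calls suffice.

**Remark 4.7.** Theorem 4.6 applies to the starts (4.1), which gives the separation. Its proof also shows that weight decay must be excluded from the lower bounds. If $U^0$ itself may be added to $\mathcal S_U$, replace line 2 by $P=U^0/(2\kappa)$. The same proof then gives $O(\log\kappa+L)$ calls on every admissible instance, with predetermined coefficients.

Our upper bounds assume exact arithmetic and noiseless data. They locate the limit of the class, and are not proposed as faster implementations of scaled gradient descent.

## 5 Proofs of the Main Theory

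### 5.1 Proof of Theorem 4.2

The upper bounds need two lemmas, proved in Sections A.1 and A.2. A *sweep* is an update of $U$ followed by an update of $V$.

**Lemma 5.1** (Alternating steps). Let $Z^0$ be admissible, and let the first block have the $4r$-RIP with parameter $1/16$. Suppose each update of $U$ has one of the following forms, and likewise for $V$:

1. $U\leftarrow U-\nabla_U\ell_1(U,V)S$, where $\frac78\Gamma^{-1}\preceq S\preceq\Gamma^{-1}$;
2. $\lceil3\sqrt\kappa\rceil$ Chebyshev iterations on $\ell_1(\cdot,V)$, for the interval $[1/2,2\kappa]$.

Then every sweep multiplies $\|UV^\top-X^*\|_F$ by at most $1/2$.

**Lemma 5.2** (Inverting the Gram matrix). Let $Z^0$ be admissible. Suppose a span method receives $m$ successive requests. Each names a matrix $A$ in $\mathcal S_U$ or $\mathcal S_V$ and asks that $A\Gamma^{-1}$ be put into the same span. All requests can be served with $O(r+m)$ calls in total.

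*Proof of Theorem 4.2(b).* Run $\lceil\log_2(1/\epsilon)\rceil$ sweeps. Updates of the second form give the prescheduled method. Updates of the first form with $S=\Gamma^{-1}$, implemented by Lemma 5.2, give the other. ∎

*Proof of Theorem 4.2(a).* **The instance.** Put $\beta=\sqrt\kappa/4$ and $q=1-1/\beta\ge1/2$. Let $B\in\mathbb R^{r\times r}$ be lower bidiagonal, with diagonal $\beta$ and subdiagonal $-\beta q$. Its singular values lie in $[1,2\beta]$, and $(B^{-1})_{j1}=q^{j-1}/\beta$. Let $U^0=V^0$ be $B$ followed by zero rows.

Let $H=I_r\oplus H'$, where $H'$ is tridiagonal of size $d-r$, with diagonal $1$ and off-diagonal entries $-1/40$. Then $\|H-I\|_2\le1/20$. Set

$$\omega=\frac1{200},\qquad y=\omega H^{-1}e_{r+1},\qquad X^*=X^0+ye_1^\top.$$

The vector $y$ vanishes in its first $r$ coordinates. The Neumann series for $H^{-1}$ has nonnegative terms, so

$$y_{r+j}\ge\omega\,40^{1-j},\qquad \|E^0\|_F=\|y\|_2\le\omega/0.95. \tag{5.1}$$

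Since $X^{*\top}X^*=X^{0\top}X^0+\|y\|_2^2e_1e_1^\top$, the matrix $X^*$ has rank $r$ and nonzero singular values in $[1,\kappa]$.

Split a matrix as $E=[E_1,E_2]$, where $E_1$ has $r$ columns. All blocks are equal. Up to the factor $\sqrt b$, each measures the $rd$ entries of $H^{1/2}E_1$ and applies to $E_2$ a normalized $4r$-RIP map with parameter $1/20$ and $O(rd)$ outputs (Lemma B.2). Column submatrices do not have larger rank, so the instance is admissible. Moreover, $\mathcal H_i(E)=HE$ whenever $E_2=0$.

**Supports grow slowly.** Assign levels to indices as follows.

- Column $j$ of either factor has level $j$.
- Row $j\le r$ of either factor has level $j$.
- Row $r+j$ of $U$ has level $j$, and row $r+j$ of $V$ has level $\infty$.

Products inherit these levels. A matrix has *depth* at most $k$ if both indices of each nonzero entry have level at most $k$. A product of two matrices of depth at most $k$ has depth at most $k$. Multiplication by $U^0$, $V^0$, $H$ or their transposes adds at most one.

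Suppose $\Delta_U=U-U^0$ and $\Delta_V=V-V^0$ have depth at most $k$. Then

$$\mathcal H_i(E)=H\big(\Delta_UV^{0\top}+U^0\Delta_V^\top+\Delta_U\Delta_V^\top\big)-\omega e_{r+1}e_1^\top$$

has depth at most $k+2$. Because the start is balanced, $D$ has depth at most $k+1$. All gradients in (3.1) thus have depth at most $k+3$. By induction, $U^T-U^0$ has depth at most $3T$.

**The bound $L/12$.** If $T<L/12$, row $r+3T+1$ exists and vanishes in $U^T$. By (5.1),

$$\|E^T\|_F/\|E^0\|_F\ge0.95\cdot40^{-3T}>e^{-L},$$

where we used $L\ge2\log64$.

**The main bound.** Suppose $3T<r$ and the method reaches accuracy $\epsilon$. Then $X^T$ has rank $r$ and $\sigma_r(X^T)\ge1/2$. Column $3T+1$ of $U^T$ is still $a=U^0e_{3T+1}$. Hence $a=X^Tx$ for some $x$ with $\|x\|_2\le2\|a\|_2\le4\beta$.

Define $\xi=e_{r+1}-y_{r+1}(BB^\top)^{-1}e_1$, padding the second vector with zeros. Then $\xi^\top X^*=0$ and $\|\xi\|_2\le1.01$. Therefore

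$$\frac{y_{r+1}q^{3T}}\beta=|\xi^\top a|=|\xi^\top E^Tx|\le4.04\,\beta\|E^T\|_F.$$

Using (5.1), $\beta^2=\kappa/16$ and $q\ge e^{-8/\sqrt\kappa}$, we obtain $\epsilon\ge\kappa^{-1}e^{-24T/\sqrt\kappa}$. Since $\kappa\epsilon\le\sqrt\epsilon$, this gives $T\ge\sqrt\kappa L/48$. ∎

### 5.2 Proof of Theorem 4.4

A polynomial of degree $r$ can vanish at every $\sigma_j$, so the usual degree argument stops at $T=r$. We show that sampling noise forces the residual polynomial to be small on a disc around each $\sigma_j$. The following lemmas are proved in Sections A.3 and A.4.

**Lemma 5.3** (Reused Gaussian blocks). Fix indices $i_0,\dots,i_{T-1}$. Suppose each matrix $F_t$ is a measurable function of the responses $\mathcal H_{i_s}F_s$, $s<t$. On an enlarged probability space there are independent standard Gaussian matrices $\Xi_t$, and matrices $Y_t\in\operatorname{span}\{F_0,\dots,F_t\}$, such that

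$$\mathcal H_{i_t}F_t\in\operatorname{span}\{Y_s+\Xi_s:s\le t\}.$$

Moreover, $\sum_{t<T}\|Y_t\|_F^2\le C(Tb+d)$ with probability at least $1-e^{-d}$.

**Lemma 5.4** (Polynomials bounded on small discs). Let $0<\rho\le1/2$ and $h\log\kappa\log(1/\rho)\le c$. Suppose the points $\sigma_j$ meet every interval $[\lambda,e^h\lambda]\subset[1,\kappa]$. If a polynomial $p$ of degree at most $T$ satisfies $|p(\mu)|\le1$ on all the complex discs $|\mu/\sigma_j-1|\le\rho$, then $|p(0)|\le e^{CT/\sqrt\kappa}$.

*Proof of Theorem 4.4.* Condition on the schedule. At $\tau=0$ every iterate equals the balanced solution $(U^*,V^*)$. Let $F_t$ be the derivative of $X^t$ at $\tau=0$. Since $\|E^0\|_F=\tau$, the limit in the theorem is $\|F_T\|_F$. Differentiating (3.1) shows that $F_t$ is determined by the responses $\mathcal H_{i_s}F_s$, $s<t$. Thus Lemma 5.3 applies.

Let the columns of $U_\perp$ be an orthonormal basis of the complement of $\operatorname{span}\{u_j\}$. For a matrix $F$, put $F^{(j)}=U_\perp^\top Fv_j\in\mathbb R^{d-r}$.

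To first order, updates of $V$ and regularizer gradients change $X$ by matrices with columns in $\operatorname{span}\{u_j\}$. They do not affect $F_t^{(j)}$. Also $V^*V^{*\top}v_j=\sigma_jv_j$. Hence

$$F_t^{(j)}=F_0^{(j)}+\sigma_j\sum_{s<t}c_{ts}(\mathcal H_{i_s}F_s)^{(j)},\qquad \|F_0^{(j)}\|_2=r^{-1/2}, \tag{5.2}$$

with coefficients that do not depend on $j$.

Take any $\eta>\|F_T\|_F$. Append $Y_T=(\sqrt d/\eta)F_T$ and an independent Gaussian $\Xi_T$. Let $\mathbf Y_j$ and $\boldsymbol\Xi_j$ have rows $Y_t^{(j)}$ and $\Xi_t^{(j)}$, for $0\le t\le T$. By (5.2) and Lemma 5.3,

$$\mathbf Y_j=aF_0^{(j)\top}+\sigma_j\Lambda(\mathbf Y_j+\boldsymbol\Xi_j).$$

Here $\Lambda$ is strictly lower triangular and $a_T=\sqrt d/\eta$. Both $a$ and $\Lambda$ are random, but neither depends on $j$. Define

$$\pi(\mu)=(I-\mu\Lambda)^{-1}a,\qquad K_j=\sigma_j(I-\sigma_j\Lambda)^{-1}\Lambda.$$

Then

$$\mathbf Y_j=\pi(\sigma_j)F_0^{(j)\top}+K_j\boldsymbol\Xi_j. \tag{5.3}$$

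By Lemmas 5.3 and B.2, with probability at least $1-Ce^{-cd}$ the following hold for all $j$:

- $\|\mathbf Y_j\|_F\le C\sqrt{bd}$ and $\|\boldsymbol\Xi_j\|_2\le2\sqrt d$;
- the restriction of $\boldsymbol\Xi_j$ to the complement of $F_0^{(j)}$, a $(T+1)\times(d-r-1)$ Gaussian matrix, has all $T+1$ singular values at least $\sqrt d/4$.

Restricting (5.3) to that complement gives $\|K_j\|_2\le C\sqrt b$. Substituting back gives $\|\pi(\sigma_j)\|_2\le C\sqrt{rbd}$. The identity

$$\pi(\mu)=\big(I-(\mu/\sigma_j-1)K_j\big)^{-1}\pi(\sigma_j)$$

now shows that $\|\pi(\mu)\|_2\le C\sqrt{rbd}$ whenever $|\mu/\sigma_j-1|\le\rho:=c/\sqrt b$.

The polynomial $p=\pi_T/a_T$ has degree at most $T$ and $p(0)=1$. It is bounded by $C\sqrt{rb}\,\eta$ on these discs. Lemma 5.4 gives $1\le C\sqrt{rb}\,\eta\,e^{CT/\sqrt\kappa}$. Let $\eta$ decrease to $\|F_T\|_F$. ∎

### 5.3 Proof of Theorem 4.6

Condition on $Z^0$. By Lemma B.2, the first block has the required RIP with probability at least $1-Ce^{-cd}$.

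**The matrix $G$ is a sketch of $V^0$.** Let $\widehat E=E^0/\|E^0\|_F$ and $g_i=\mathcal A_i(\widehat E)\sim N(0,I_b)$. Decomposing each sensing matrix along $\widehat E$ gives

$$b(\mathcal H_1-\mathcal H_2)\widehat E=(\|g_1\|_2^2-\|g_2\|_2^2)\widehat E+(\|g_1\|_2^2+\|g_2\|_2^2)^{1/2}\big(\Xi-\langle\Xi,\widehat E\rangle\widehat E\big),$$

where $\Xi$ is standard Gaussian. Thus $G$ is a nonzero multiple of $(\Xi+\zeta\widehat E)V^0$, with

$$|\zeta|\le\sqrt2\,\big|\|g_1\|_2-\|g_2\|_2\big|+|\langle\Xi,\widehat E\rangle|.$$

With probability at least $1-Ce^{-cd}$, Gaussian concentration gives $|\zeta|\le\sqrt d/4$, and the singular values of $\Xi$ on the column space of $V^0$ lie in $[3\sqrt d/8,2\sqrt d]$. Then $G$ has rank $r$ and condition number at most $18\sqrt{1.01\kappa/0.99}\le20\sqrt\kappa$.

**Line 4 inverts $\Gamma$.** By (3.2), $Q=V^0S$ throughout, with $S$ symmetric. Put $W=\Gamma^{1/2}S\Gamma^{1/2}$. Initially $S=G^\top G/(2\kappa\|G\|_2^2)$, so the eigenvalues of $W$ lie in $[1/(1200\kappa^2),1]$.

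One iteration sets $P=U^0S\Gamma S$ and replaces $W$ by $\varphi(W)$, where $\varphi(s)=(4s-s^4)/3$. This function maps $[0,1]$ into itself, and

$$1-\varphi(s)=(1-s)^2\Big(1+\frac{2s}3+\frac{s^2}3\Big)\le(1-s)^{4/3}.$$

The inequality follows from the binomial series for $(1-s)^{-2/3}$. After $K$ iterations the eigenvalues of $W$ therefore lie in $[1-e^{-4},1]$.

After line 5 we have $\Gamma^{1/2}Q^\top Q\Gamma^{1/2}=W^2$ and $\Gamma^{1/2}P^\top P\Gamma^{1/2}=W^4$. Both lie between $\frac78I$ and $I$. By (3.2), line 6 performs updates of the first form in Lemma 5.1, with $S=Q^\top Q$ and $S=P^\top P$. That lemma completes the proof. ∎

## 6 Conclusions

We determined the worst-case gradient complexity of span methods for regularized factored matrix sensing. The rate $\sqrt\kappa\log(1/\epsilon)$ is optimal at large rank. It is also optimal for prescheduled methods on Gaussian data at polylogarithmic rank. Adaptive methods can exploit the cubic terms of the gradient, which reduces the cost of ill-conditioning to $O(r)$ calls in general and $O(\log\kappa)$ calls on Gaussian data. We have not determined whether these reductions remain possible without the regularizer, or when both factors must use the same coefficients.

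## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 5.1

Write $\mathcal H=\mathcal H_1$ and $\delta=1/16$. Call $(U,V)$ *regular* if the singular values of $U\Gamma^{-1/2}$ and $V\Gamma^{-1/2}$ lie in $[0.96,1.04]$. At the start they all equal one.

Let $E$ and $E^+$ be the errors before and after an update of $U$, and let $e=\|E\|_F$. Call the update *accurate* if $\|E^+P_V\|_F\le e/3$. Define accuracy for updates of $V$ symmetrically.

**Updates from a regular pair are accurate.** Lemma B.1 gives $\|(E-\mathcal HE)P_V\|_F\le\delta e$. For the first form, $E^+=E-\mathcal H(E)VSV^\top$, and regularity gives $\|VSV^\top-P_V\|_2\le1/4$. Hence

$$\|E^+P_V\|_F\le\big(\delta+(1+\delta)/4\big)e\le e/3.$$

For the second form, the Hessian of $\ell_1(\cdot,V)$ has spectrum in $[1/2,2\kappa]$. Let $\bar E$ be the error at its exact minimizer. Optimality gives $\langle\mathcal H\bar E,\bar EP_V\rangle=0$, and $\bar EP_V^\perp=EP_V^\perp$. Lemma B.1 then yields $\|\bar EP_V\|_F\le\delta e/(1-\delta)=e/15$. In particular, $\|E-\bar E\|_F\le16e/15$.

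By Lemma B.3, the Chebyshev iterations reduce the distance to the minimizer by a factor of at least ten in the energy norm. Converting norms by the RIP,

$$\|E^+P_V\|_F\le\frac e{15}+\frac1{10}\sqrt{\frac{17}{15}}\cdot\frac{16e}{15}\le\frac e3.$$

**An accurate sweep halves the error.** Suppose $e\le0.01$. Since $E^+P_V^\perp=EP_V^\perp$, we have $\|E^+\|_F^2\le10e^2/9$.

We have $\|X^*P_V^\perp\|_2\le e$ and $\sigma_r\ge1$. Thus every $x$ in the row space of $X^*$ satisfies $\|P_Vx\|_2^2\ge(1-e^2)\|x\|_2^2$. Apply this to the rows of $P_{U^+}^\perp X^*$, and use $P_{U^+}^\perp X^*P_V=-P_{U^+}^\perp E^+P_V$. This gives

$$\|P_{U^+}^\perp X^*\|_F^2\le\frac{e^2}{9(1-e^2)}.$$

After an accurate update of $V$, the squared error is at most $10e^2/81+e^2/(9(1-e^2))\le e^2/4$.

**Regularity persists.** An accurate update has $\|(U^+-U)V^\top\|_F\le4e/3$. From a regular pair it therefore moves $U\Gamma^{-1/2}$ by at most $(4e/3)/(0.96\cdot0.99)\le1.5e$. The same holds for $V$. The errors preceding the updates of either factor sum to at most $1.06\cdot0.02$, so its total movement is below $0.04$. Induction over the updates proves the lemma. ∎

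### A.2 Proof of Lemma 5.2

Take $A\in\mathcal S_U$ and $B\in\mathcal S_V$. Put $D_A=U^{0\top}A+A^\top U^0$ and $D_B=V^{0\top}B+B^\top V^0$. At the point $(U^0+\alpha A,V^0+\beta B)$,

$$D=\alpha D_A+\alpha^2A^\top A-\beta D_B-\beta^2B^\top B.$$

By (3.1), $\nabla R$ at this point is a cubic polynomial in $(\alpha,\beta)$. Each coefficient is a linear combination of its values on a $4\times4$ grid. Reading off the coefficients of $\beta,\beta^2,\alpha\beta,\alpha\beta^2$, we see that sixteen calls achieve

$$U^0D_B,\ \ U^0B^\top B,\ \ AD_B,\ \ AB^\top B\in\mathcal S_U,\qquad V^0D_B\in\mathcal S_V. \tag{A.1}$$

The same holds with the factors exchanged.

Call a symmetric matrix $S$ *available* if $U^0S\in\mathcal S_U$ and $V^0S\in\mathcal S_V$. Available matrices form a linear space. Write $\Phi(S)=\Gamma S+S\Gamma$. Each of the following costs $O(1)$ calls.

1. If $S$ is available, make $\Phi(S)$ and $S\Gamma S$ available. By polarization, if $S'$ is also available, make $S\Gamma S'+S'\Gamma S$ available.
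2. If $S$ is available and $A\in\mathcal S_U$, put $A\Phi(S)$ and $AS\Gamma S$ into $\mathcal S_U$.
3. If $A\in\mathcal S_U$, make $\Phi(A^\top A)$ available.

For the first two rules, use (A.1) with $B=V^0S$, together with its mirror image. For the third, first put $B=V^0A^\top A$ into $\mathcal S_V$, and note that $D_B=\Phi(A^\top A)$.

We maintain the orthogonal projection $\Pi$ onto a $\Gamma$-invariant subspace, such that $\Gamma^{-1}\Pi$ is available. Initially $\Pi=0$. By symmetry, it suffices to treat a request $A\in\mathcal S_U$. Since $\Phi(\Gamma^{-1}\Pi)=2\Pi$, rule 2 supplies $A'=A(I-\Pi)$.

Suppose $A'\ne0$. Let $\mathcal K$ be the smallest $\Gamma$-invariant subspace containing the row space of $A'$. It is orthogonal to the range of $\Pi$. Let $k$ be its dimension and $\Pi'$ its projection. With $O(k)$ calls, make

$$S_j=\Phi^j(A'^\top A'),\qquad 1\le j\le k,$$

available. We claim that their ranges span $\mathcal K$.

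The expansion $S_{j+1}=\sum_i\binom ji\Gamma^iS_1\Gamma^{j-i}$ shows by induction that the ranges of $S_1,\dots,S_{j+1}$ span $\sum_{i\le j}\Gamma^i\operatorname{range}(S_1)$. For $j=k-1$, this is the smallest invariant subspace $\mathcal K'\subseteq\mathcal K$ containing $\operatorname{range}(S_1)$. The map $\Phi$ is injective because $\Gamma\succ0$. It preserves the space of symmetric matrices with range in $\mathcal K'$, so it maps that space onto itself. Hence $A'^\top A'=\Phi^{-1}(S_1)$ has range in $\mathcal K'$, which proves the claim.

It follows that $J_1=\sum_jS_j\Gamma S_j$ is positive semidefinite with range $\mathcal K$. So is $W=\Gamma^{1/2}J_1\Gamma^{1/2}$. With $O(k)$ further calls, make $J_1$ and

$$J_{j+1}=\tfrac12(J_1\Gamma J_j+J_j\Gamma J_1)=\Gamma^{-1/2}W^{j+1}\Gamma^{-1/2},\qquad j<k,$$

available. Interpolation at the nonzero eigenvalues of $W$ expresses $\Pi'$ as a linear combination of $W,\dots,W^k$. Thus $\Gamma^{-1}\Pi'$ is available. Replace $\Pi$ by $\Pi+\Pi'$.

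Now $A=A\Pi$, and rule 2 with $S=\Gamma^{-1}\Pi$ supplies $A\Gamma^{-1}$. The dimensions $k$ sum to at most $r$ over all requests. All coefficients are computable from $\Gamma$ and the gradients received. ∎

### A.3 Proof of Lemma 5.3

View $\mathcal A_i$ as a standard Gaussian $b\times d^2$ matrix. For each $i$ we maintain a subspace $\mathcal D_i$ of the span of earlier queries and its image $\mathcal R_i=\mathcal A_i\mathcal D_i$, of equal dimension. Initially both are zero. We preserve three properties:

- the revealed history determines $\mathcal A_i$ on $\mathcal D_i$ and $\mathcal A_i^*$ on $\mathcal R_i$;
- $\mathcal A_i^*\mathcal R_i$ lies in the span of the earlier matrices $Y_s+\Xi_s$;
- given the history, the compressions of the $\mathcal A_i$ from $\mathcal D_i^\perp$ to $\mathcal R_i^\perp$ are independent and standard Gaussian.

Let $i=i_t$. If $F_t\in\mathcal D_i$ or $\mathcal R_i=\mathbb R^b$, the response is already determined and lies in $\mathcal A_i^*\mathcal R_i$. Set $Y_t=0$ and draw $\Xi_t$ independently.

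Otherwise, let $Q$ be the normalized component of $F_t$ orthogonal to $\mathcal D_i$, and put $\mathcal D'=\mathcal D_i+\mathbb RQ$. Reveal the component $g$ of $\mathcal A_iQ$ in $\mathcal R_i^\perp$, which is standard Gaussian there. Then reveal

$$\mathcal A_i^*(g/\|g\|_2)=\|g\|_2Q+\Xi'.$$

This matrix has no component in $\mathcal D_i$, because $g\perp\mathcal A_i\mathcal D_i$. By rotational invariance, $\Xi'$ is standard Gaussian on $\mathcal D'^\perp$, and the remaining compression is again an independent standard Gaussian.

Draw an independent standard Gaussian $\Xi''$ on $\mathcal D'$, and set

$$\Xi_t=\Xi'+\Xi'',\qquad Y_t=\|g\|_2Q-\Xi''.$$

Replace $\mathcal D_i$ by $\mathcal D'$ and $\mathcal R_i$ by $\mathcal R_i+\mathbb Rg$. The three properties persist, and both span assertions of the lemma hold. Given the earlier history, $\Xi_t$ is standard Gaussian, so the $\Xi_t$ are independent.

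Finally, $\|Y_t\|_F^2\le2(\|g\|_2^2+\|\Xi''\|_F^2)$, and the quantity in parentheses is conditionally $\chi^2_{b+1}$. The sum is therefore stochastically dominated by $2\chi^2_{T(b+1)}$. The bound $\Pr(\chi_k^2>2k+3x)\le e^{-x}$ finishes the proof. ∎

### A.4 Proof of Lemma 5.4

Let $u=\max\{0,\log|p|\}$, which is continuous and subharmonic. Put $M(s)=\max_{|\mu|\le s}u(\mu)$.

**Step 1: between the discs.** We show that

$$u(\lambda)\le\gamma M(2\lambda)\quad\text{for }2\le\lambda\le\kappa/2,\qquad \gamma=Ch\log(1/\rho). \tag{A.2}$$

We may assume $u(\lambda)>0$. On the rectangle $|x|\le2$, $|y|\le1$, define

$$\phi(x+iy)=u(\lambda e^{(x+iy)/4})/M(2\lambda)\in[0,1].$$

The function $\phi-x^2+y^2-3|y|$ is subharmonic off the real axis, negative on the boundary, and positive at zero. Its maximum is thus attained at a real $x_0$, with $|x_0|<1$ and $\phi(x_0)\ge\phi(0)>0$.

By hypothesis, there is a real $a$ with $|a-x_0|\le4h$ such that $\phi$ vanishes on the disc of radius $\rho$ about $a$. In particular $\rho<|a-x_0|$. On the disc of radius $8h$ about $a$, maximality gives

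$$\phi(x+iy)\le\phi(x_0)+x^2-x_0^2+3|y|\le\phi(x_0)+Ch.$$

Comparison with a radial harmonic function on the annulus between these two circles yields

$$\phi(x_0)\le\frac{\log(4h/\rho)}{\log(8h/\rho)}\big(\phi(x_0)+Ch\big).$$

Hence $\phi(x_0)\le Ch\log_2(4h/\rho)$, which proves (A.2).

**Step 2: the largest scale.** Apply Lemma B.3 to the interval $[\kappa/4,\kappa/2]$. With (A.2), it gives $M(\kappa)\le\gamma M(\kappa)+CT$. For small $c$ we have $\gamma\le1/2$, so $M(\kappa)\le CT$.

**Step 3: all scales.** Let $\Theta=\max_{1\le s\le\kappa}M(s)/\sqrt s$ and $R_0=\sqrt\kappa/2$. Consider $u(2-w^2)$ on the half-disc $\operatorname{Re}w\ge0$, $|w|\le R_0$. On the arc it is at most $CT$. At $w=iy$ it is at most $2\gamma\Theta(1+|y|)$, by (A.2).

The harmonic function $\operatorname{Re}[w\log(R_0/w)]$ is nonnegative on the half-disc and equals $\pi|y|/2$ at $w=iy$. The harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan(w/R_0)\le C|w|/R_0$. The maximum principle gives

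$$u(2-w^2)\le2\gamma\Theta\big(1+\operatorname{Re}[w\log(R_0/w)]\big)+CT|w|/R_0.$$

For $1\le s\le\kappa/12$, every $\mu$ with $|\mu|\le s$ equals $2-w^2$ for some $w$ in the half-disc with $|w|\le\sqrt{3s}$. Thus

$$M(s)/\sqrt s\le C\gamma\Theta\log\kappa+CT/\sqrt\kappa.$$

Step 2 gives the same bound for $\kappa/12\le s\le\kappa$. Take the maximum over $s$, and choose $c$ so that $C\gamma\log\kappa\le1/2$. We conclude that $u(0)\le M(1)\le\Theta\le CT/\sqrt\kappa$. ∎

## B Auxiliary Lemmas

The following facts are standard.

**Lemma B.1** (Candès and Plan, 2011). If a block has the $4r$-RIP with parameter $\delta$, then $|\langle\mathcal H_iE-E,F\rangle|\le\delta\|E\|_F\|F\|_F$ for all $E,F$ of rank at most $2r$.

**Lemma B.2** (Candès and Plan, 2011; Vershynin, 2012). For fixed $\delta\in(0,1)$, a Gaussian block with $b\ge C_\delta rd$ has the $4r$-RIP with parameter $\delta$, with probability at least $1-Ce^{-c_\delta b}$. For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-t,\ \sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$.

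**Lemma B.3** (Chebyshev and Bernstein; see Driscoll, Toh and Trefethen, 1998). On a quadratic with Hessian spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, $k$ Chebyshev iterations multiply the energy-norm error by at most $2\exp(-2k\sqrt{\lambda_-/\lambda_+})$. Their coefficients depend only on the interval. If a polynomial of degree at most $T$ is bounded by one on $[-1,1]$, its modulus at any $\mu\in\mathbb C$ is at most $(2|\mu|+1)^T$.

## References

- Arjevani, Y. and Shamir, O. (2016). On the iteration complexity of oblivious first-order optimization algorithms. *ICML*.
- Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
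- Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Driscoll, T., Toh, K.-C. and Trefethen, L. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*.
- Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G. and Yuan, H. (2022). Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *COLT*.
- Li, H. and Lin, Z. (2020). Provable accelerated gradient method for nonconvex low rank optimization. *Machine Learning*.
- Li, Z. and Huang, M. (2026). Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
- Ma, C., Li, Y. and Chi, Y. (2021). Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing. *IEEE Trans. Signal Process.*
- Ma, J., Huang, Y., Chi, Y. and Chen, Y. (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
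- Morwani, D., Meterez, A., Nair, P. and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Schulz, G. (1933). Iterative Berechnung der reziproken Matrix. *ZAMM*.
- Tanner, J. and Wei, K. (2016). Low rank matrix completion by alternating steepest descent methods. *Appl. Comput. Harmon. Anal.*
- Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
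- Xiong, N., Ding, L. and Du, S. (2024). How over-parameterization slows down gradient descent in matrix sensing. *ICLR*.
- Xu, Z., Wang, Y., Zhao, T., Ward, R. and Tao, M. (2024). Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. *NeurIPS*.
- Zhang, X., Wang, L. and Gu, Q. (2017). Stochastic variance-reduced gradient descent for low-rank matrix recovery from linear measurements. arXiv:1701.00481.
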